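\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Err}{\operatorname{Err}}
\begin{document}

\begin{center}
{\bf SHARP VISCOSITY-UNIFORM ORDERS FOR DISCRETE APPROXIMATIONS\\
OF IMPLICIT SWEEPING PROCESSES OVER A FIXED POLYHEDRON}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.}
We consider the controlled implicit sweeping process
$\dot x\in f(t,x,u)-N(A\dot x+x;C)$, where $C\subset\R^n$ is a fixed convex
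polyhedron other than a point or the whole space, and $f$ is bounded and Lipschitz
in $(t,x)$. Dang, Mordukhovich, and Nguyen discretize such systems by the forward
Euler scheme. We determine the exact order of its trajectory error in the step
$\tau$, uniformly over step controls and over symmetric viscosity matrices with
$\tau I\preceq A\preceq I$. The order is $1$ if $n=1$. For $n\ge2$ it is $1/2$ for
half-spaces, slabs, and affine subspaces. For every other polyhedron with interior
points it is $1/3$ if $n=2$ and $1/4$ if $n\ge3$. For all remaining polyhedra there
is no uniform convergence. The lower bounds hold already for $f=u$, and they hold
for every Runge--Kutta method, explicit or implicit, whatever its classical order.
If the condition number of $A$ is also kept bounded, the Euler scheme has uniform
order $1$ on every polyhedron.\par}

\section{Introduction and Problem Formulation}\label{sec:intro}

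Time stepping has been part of the theory of sweeping processes from the start.
Moreau \cite{Moreau} constructed solutions by the catching-up algorithm and showed
that, for a Lipschitz moving convex set, its error is $O(\tau^{1/2})$, where $\tau$
is the step. The exponent $1/2$ is the standard one for monotone evolution
problems, and it improves to $1$ under additional structure; see \cite{NSV}. In
optimal control of sweeping processes, discretization serves also as a route to
necessary optimality conditions; see, e.g., \cite{CMNP,CMN}.

In an \emph{implicit} sweeping process the argument of the normal cone contains a
viscous term $A\dot x$. Adly and Haddad \cite{AH} studied such processes in
connection with quasistatic contact problems; see \cite{HS} for the mechanical
background. Jourani and Vilches \cite{JV} reduced them to differential equations.
For a fixed positive definite $A$, this reduction makes the classical first-order
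estimate for the Euler scheme available, with a constant that blows up as $A$
degenerates. Recently Dang, Mordukhovich, and Nguyen \cite{DMN} based a study of
controlled implicit sweeping processes over polyhedra on the forward Euler scheme.
Their convergence statements are qualitative and concern a fixed $A$. They propose
numerical methods built on this scheme as a topic for further research.

Here we ask how accurate such methods can be when the accuracy is required not to
depend on $A$. This is the usual requirement for problems with a small parameter
\cite{Jin}. We consider the system
\begin{equation}\label{sweep}
\dot x(t)\in f\big(t,x(t),u(t)\big)-N\big(A\dot x(t)+x(t);C\big)
\quad\text{a.e. }t\in[0,1],\qquad x(0)=x_0\in C,
\end{equation}
where $N(\cdot;C)$ is the normal cone of convex analysis. This is the model of
\cite{DMN} with a fixed polyhedron $C$ and with the shift $h(t,x)=x$, so that
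$A=0$ gives the classical perturbed sweeping process. The scheme of \cite{DMN} is
\begin{equation}\label{euler}
x^{i+1}=x^i+\tau v^i,\qquad
v^i\in f(t_i,x^i,u^i)-N(Av^i+x^i;C),\qquad x^0=x_0,\quad t_i=i\tau .
\end{equation}
We work in the stable range $\tau I\preceq A\preceq I$. At its lower end
$A=\tau I$, the scheme is exactly the catching-up algorithm.

One might therefore expect the order $1/2$ throughout this range. We show that
this fails whenever $C$ has interior points and two nonparallel facets. The exact
uniform order is then $1/3$ in the plane and $1/4$ in higher dimensions. On a ray
in the plane the scheme does not converge uniformly at all. Theorem~\ref{thm:main}
gives the exact order for every polyhedron other than a point or $\R^n$, for
bounded Lipschitz $f$ and step controls. It also shows that \emph{no Runge--Kutta
method has a better uniform order than the forward Euler scheme}. The error is
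measured between the exact and discrete trajectories driven by the same control.
In the lower bounds $C$, $f$, and the control set are fixed, while $A$, the
control, and the initial state depend on $\tau$.

The cause is anisotropy of the viscosity. An off-diagonal entry of $A$ lets a
control pulse create a large reaction that relaxes on the time scale $\tau$. We
apply two pulses in succession. The first presses on a facet and the second on a
face of codimension two. Over many repetitions a Runge--Kutta method reproduces the
total impulse, but divides it incorrectly between the two faces. The second share
moves a slow coordinate, and there the errors add up.

Loss of order in stiff problems is classical \cite{HW,PR}, and our lower bounds
with exponents $1$ and $1/2$ are one-step effects of that familiar kind. We know of
no earlier result on the exponents $1/3$ and $1/4$ for \eqref{sweep}, or on the
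failure of uniform convergence. The upper bounds borrow two devices from the theory
of explicit sweeping processes: the bound on the variation by means of an interior
ball (see \cite{MM}), and a Lyapunov function used to prove Lipschitz continuity of
the polyhedral play operator (see \cite{Krejci}, and \cite{DI} for the Skorokhod
problem). No result of \cite{DMN} is used in the proofs.

Section~\ref{sec:assump} fixes the assumptions and notation, and
Section~\ref{sec:main} states the results. Section~\ref{sec:tools} collects a priori
estimates. The upper and lower bounds are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}. Examples and open questions follow in
Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Standing Assumptions and Basic Notions}\label{sec:assump}

We write $\B$ for the closed Euclidean unit ball, $e_1,\ldots,e_n$ for the
coordinate vectors, and $\preceq$ for the semidefinite order. Let $\tau=1/m$ with
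$m\in\mathbb N$. A \emph{step control} takes a constant value $u^i$ in the control
set $U$ on each interval $[t_i,t_{i+1})$. We assume the following.

\begin{itemize}
\item[(H1)] $C\subset\R^n$ is a nonempty closed convex polyhedron, and
$x_0\in C\cap R\B$.
\item[(H2)] There are $M,L>0$ such that, for all arguments,
\[
\|f(t,x,u)\|\le M,\qquad
\|f(t,x,u)-f(t',x',u)\|\le L\big(|t-t'|+\|x-x'\|\big).
\]
\item[(H3)] $A$ is symmetric and $\tau I\preceq A\preceq I$.
\end{itemize}

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $A$, and let
$\kappa:=\beta/\alpha$. The letter $K$ denotes constants that depend only on
$C,R,M,L$.

For $y\in\R^n$ put
\[
\Psi(y):=\min_{w\in C}\tfrac12\la A^{-1}(y-w),y-w\ra,\qquad
\Xi(y):=A^{-1}\big(y-w(y)\big),
\]
where $w(y)$ is the minimizer. By the optimality condition, $\Xi(y)$ is the unique
vector $\xi$ with $\xi\in N(y-A\xi;C)$. Hence
\begin{equation}\label{ode}
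v\in f-N(Av+x;C)\quad\Longleftrightarrow\quad v=f-\Xi(x+Af);
\end{equation}
cf.\ \cite{JV}. We call $\xi=f-v$ the \emph{reaction} and $w=x+Av$ the
\emph{contact point}. Monotonicity of the normal cone shows that $\Xi$ is Lipschitz
with constant $1/\alpha$. Thus \eqref{sweep} and \eqref{euler} have unique solutions
for every step control.

\begin{definition}\label{def:rk}
A \emph{Runge--Kutta method} is given by real numbers $\mathsf a_{jl},\mathsf b_j$,
$1\le j,l\le s$, with $\sum_j\mathsf b_j=1$. For $f(t,x,u)=u$, its step is
\begin{equation}\label{rk}
x^{i+1}=x^i+\tau\sum_j\mathsf b_jV_j,\qquad
V_j\in u^i-N(AV_j+X_j;C),\qquad X_j=x^i+\tau\sum_l\mathsf a_{jl}V_l .
\end{equation}
The points $X_j$ are the \emph{stages}. The \emph{error} of \eqref{euler} or
\eqref{rk} is
\[
\Err:=\max_{0\le i\le m}\|x^i-x(t_i)\|,
\]
where $x(\cdot)$ solves \eqref{sweep} with the same control and initial state.
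\end{definition}

By \eqref{ode} and the contraction principle, the stages are uniquely determined
when $\tau/\alpha$ is below a constant depending only on the method. For the
equation $\dot y=\lambda y$, one step multiplies $y$ by $\rho(\tau\lambda)$. The
\emph{stability function} $\rho$ is rational, and $\rho(z)=1+z+O(z^2)$; see
\cite{HW}.

\section{Uniform Order of Discrete Approximations}\label{sec:main}

For a polyhedron $C\subset\R^n$ other than a point or $\R^n$, define
\[
\gamma(C):=\begin{cases}
1&\text{if }n=1,\\
1/2&\text{if $n\ge2$ and $C$ is a half-space, a slab, or an affine subspace},\\
1/3&\text{if $n=2$, $\operatorname{int}C\ne\emptyset$, and $C$ has two nonparallel facets},\\
1/4&\text{if $n\ge3$, $\operatorname{int}C\ne\emptyset$, and $C$ has two nonparallel facets},\\
0&\text{if $\operatorname{int}C=\emptyset$ and $C$ is not an affine subspace}.
\end{cases}
\]
A slab is the region between two parallel hyperplanes. Exactly one of the five
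cases occurs. The positive linear independence condition assumed in \cite{DMN}
implies $\operatorname{int}C\ne\emptyset$, so it excludes the last case.

\begin{theorem}\label{thm:main}
Let $C\subset\R^n$ be a nonempty convex polyhedron other than a point or $\R^n$.
\begin{itemize}
\item[\rm(i)] Under {\rm(H1)--(H3)}, the Euler scheme \eqref{euler} satisfies
$\Err\le K\tau^{\gamma(C)}$ for every step control.
\item[\rm(ii)] Let $f(t,x,u)=u$ and $U=\B$. For every Runge--Kutta method and every
$\Lambda\ge1$ there are $c,R,\tau_0>0$ with the following property. For each
$\tau=1/m\le\tau_0$ there exist a symmetric matrix $A$ with
$\Lambda\tau I\preceq A\preceq I$, a point $x_0\in C\cap R\B$, and a step control
for which \eqref{rk} is uniquely solvable and
\[
\Err\ge c\,\tau^{\gamma(C)} .
\]
\end{itemize}
\end{theorem}

Since $\Lambda$ is arbitrary, restricting the step to a small fixed fraction of
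$\alpha$ does not improve the order. The next result describes the constant in the
first-order estimate.

\begin{theorem}\label{thm:const}
Under {\rm(H1)--(H3)}, the Euler scheme satisfies, for every step control:
\begin{itemize}
\item[\rm(i)] $\Err\le K\alpha^{-3/4}\tau$ if $\operatorname{int}C\ne\emptyset$;
\item[\rm(ii)] $\Err\le K\kappa^{1+n/2}\tau$ for every polyhedron $C$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main}(ii), the exponent $3/4$ cannot be lowered when
$\gamma(C)=1/4$. We do not claim that the power of $\kappa$ is optimal. Assertion
(ii) shows that small viscosity alone is harmless: for $A=\varepsilon I$ the scheme
has order one uniformly in $\varepsilon\in[\tau,1]$.

\begin{remark}
For a Lipschitz terminal cost, Theorem~\ref{thm:main}(i) bounds the difference
between the computed and the true cost of every step control, including a discrete
optimal one. When $\gamma(C)$ is $1/3$ or $1/4$, the error constructed below occurs
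at $t=1$ and in a fixed direction. The bound over all step controls is then sharp
for a fixed linear cost. We do not assert a lower bound on the difference of
optimal values.
\end{remark}

\section{Tools of Convex Analysis and A Priori Estimates}\label{sec:tools}

\subsection{The reaction mapping}

Let $F$ be a nonempty face of $C$, possibly $C$ itself, and let $E_F:=(F-F)^\perp$.
Let the columns of $B_F$ be an orthonormal basis of $E_F$, and put
\[
H_F:=B_F(B_F^\top AB_F)^{-1}B_F^\top,
\]
with $H_F:=0$ if $E_F=\{0\}$. Denote by $\mathcal H$ the convex hull of these
matrices, and by $\Pi_E$ the orthogonal projection onto a subspace $E$. Since
$A^{1/2}H_FA^{1/2}$ is an orthogonal projection,
\begin{equation}\label{Hbounds}
0\preceq H_F\preceq A^{-1},\qquad
\Gamma:=\max\Big\{1,\max_F\|I-H_FA\|\Big\}\le\sqrt\kappa .
\end{equation}
Also $H_F\succeq\beta^{-1}\Pi_{E_F}$, and the range of $H_F$ is $E_F$.

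\begin{lemma}\label{lem:mean}
For all $y,d\in\R^n$ there is $H\in\mathcal H$ with $\Xi(y+d)-\Xi(y)=Hd$. Moreover,
\begin{equation}\label{descent}
\Psi(y+d)\le\Psi(y)+\la\Xi(y),d\ra+\tfrac12\la A^{-1}d,d\ra .
\end{equation}
\end{lemma}

\begin{proof}
Fix a point $p_F$ in each face. If $w(y)$ lies in the relative interior of $F$,
then $\Xi(y)\in E_F$ and $y-A\Xi(y)-p_F\perp E_F$. Hence $\Xi(y)=H_F(y-p_F)$. The
Lipschitz function $t\mapsto\Xi(y+td)$ therefore agrees at each point with one of
finitely many affine functions. Its derivative is a.e.\ one of the vectors $H_Fd$,
and integration over $[0,1]$ proves the first claim. For \eqref{descent}, use
$w(y)$ as a competitor in the definition of $\Psi(y+d)$.
\end{proof}

\subsection{Estimates of discrete velocities}

For the Euler scheme write $f^i:=f(t_i,x^i,u^i)$, $\xi^i:=f^i-v^i$, and
$w^i:=x^i+Av^i$.

\begin{lemma}\label{lem:vel}
The exact and discrete states are bounded by $K$, and $\|v^i\|\le2M\kappa$. If
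$\operatorname{int}C\ne\emptyset$, then
\begin{equation}\label{L1L2}
\sum_i\tau\|v^i\|\le K,\qquad\sum_i\tau\|v^i\|^2\le K\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Choose $p$ and $\varrho\ge0$ with $p+\varrho\B\subset C$, taking $\varrho>0$ if
possible. Then
\[
\varrho\|\xi^i\|\le\la\xi^i,w^i-p\ra=\la f^i-v^i,x^i-p+Av^i\ra
\le M\|x^i-p\|+\tfrac12M^2-\la v^i,x^i-p\ra-\tfrac12\la Av^i,v^i\ra .
\]
Since $A\succeq\tau I$, it follows that
\[
\tfrac12\|x^{i+1}-p\|^2-\tfrac12\|x^i-p\|^2+\tau\varrho\|\xi^i\|
\le\tau\big(M\|x^i-p\|+\tfrac12M^2\big).
\]
Gronwall's inequality bounds $x^i$, and the same computation bounds $x(t)$. If
$\varrho>0$, summation gives the first estimate in \eqref{L1L2}.

Put $\eta^i:=\Xi(x^i)$. By \eqref{ode} and Lemma~\ref{lem:mean}, we have
$v^i=q^i-\eta^i$, where $q^i=(I-HA)f^i$ for some $H\in\mathcal H$. Thus
$\|q^i\|\le M\Gamma$. From \eqref{descent} and $\tau A^{-1}\preceq I$ we get
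\[
\Psi(x^{i+1})-\Psi(x^i)\le\tau\la q^i,v^i\ra-\frac\tau2\|v^i\|^2
=\frac\tau2\big(\|q^i\|^2-\|\eta^i\|^2\big).
\]
As $\Psi(x^0)=0$ and $\Psi\ge0$, the middle expression yields
$\sum\tau\|v^i\|^2\le2M\Gamma\sum\tau\|v^i\|$. This completes \eqref{L1L2}.
Finally, $2\Psi(x^i)=\la A\eta^i,\eta^i\ra$, so the last expression yields
\[
\Psi(x^{i+1})\le(1-\tau/\beta)\Psi(x^i)+\tfrac12\tau M^2\kappa .
\]
Hence $2\Psi(x^i)\le\beta M^2\kappa$, and so $\|\eta^i\|\le M\kappa$ and
$\|v^i\|\le2M\kappa$.
\end{proof}

In the plane we need a sharper pointwise bound.

\begin{lemma}\label{lem:plane}
If $n=2$, then $\tau\|v^i\|\le K\sqrt{\tau\beta}$.
\end{lemma}

\begin{proof}
Use coordinates in which $A=\operatorname{diag}(\alpha,\beta)$. We show by induction
that $x^i=c+se_2$ for some $c\in C$ and $|s|\le2M\beta$. This holds for $i=0$.
Assume it for $i$ and omit the index. The inequality $\la v-f,w-c\ra\le0$ reads
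\begin{equation}\label{vi}
\alpha v_1(v_1-f_1)+(v_2-f_2)(\beta v_2+s)\le0 .
\end{equation}
With $\pi:=-(\beta v_2+s)$, it gives $\pi(f_2-v_2)\le\alpha M^2/4$. The point
$c':=c+(\tau/\alpha)(w-c)$ belongs to $C$, and $x^{i+1}=c'+s'e_2$, where
\[
s'=s+\tau v_2+\frac\tau\alpha\pi
=\Big(1-\frac\tau\alpha\Big)s+\Big(\frac\tau\alpha-\frac\tau\beta\Big)(-\beta v_2).
\]
If $|v_2|\le2M$, the second formula gives $|s'|\le2M\beta$. If $v_2<-2M$, it gives
$s'\ge-2M\beta$. In this case also $f_2-v_2\ge M$, so $\pi\le\alpha M/4$, and the
first formula gives $s'\le s$. The case $v_2>2M$ is symmetric. This completes the
induction.

Now \eqref{vi}, the bound on $s$, and Young's inequality give
$\la Av,v\ra\le K\beta$. Since $A\succeq\tau I$, the lemma follows.
\end{proof}

\subsection{Reduction to a linear equation}

Let $\hat x$ be the piecewise linear interpolant of the points $x^i$, and put
$z:=\hat x-x$. For $t\in[t_i,t_{i+1})$ define
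\[
r(t):=x^i-\hat x(t),\qquad g(t):=f^i-f(t,x(t),u^i).
\]
Note that $\|r(t)\|\le\tau\|v^i\|$. By \eqref{ode}, Lemma~\ref{lem:mean}, and
measurable selection, there is a convex combination $H(t)$ of the matrices $H_F$,
with measurable weights, such that $\dot z=g-H(z+r+Ag)$ a.e. Let $\omega$ solve
\begin{equation}\label{omega}
\dot\omega=-H(t)\big(\omega+r(t)\big),\qquad\omega(0)=0 .
\end{equation}

\begin{lemma}\label{lem:red}
The Euler scheme satisfies $\Err\le K\big(\tau+\|r\|_{L^2}+\|\omega\|_\infty\big)$.
\end{lemma}

\begin{proof}
The function $\zeta:=z-\omega$ solves $\dot\zeta=g-H(\zeta+Ag)$ with $\zeta(0)=0$.
Since $H\succeq0$ and $AHA\preceq A\preceq I$, we have
\[
\la\zeta,\dot\zeta\ra\le\|\zeta\|\,\|g\|+\tfrac14\la HAg,Ag\ra
\le\|\zeta\|\,\|g\|+\tfrac14\|g\|^2 .
\]
By (H2), $\|g\|\le L(\tau+\|r\|+\|\omega\|+\|\zeta\|)$. Gronwall's inequality
finishes the proof.
\end{proof}

\section{Upper Error Estimates for the Euler Scheme}\label{sec:upper}

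\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)} and Theorem~\ref{thm:const}]
When $\gamma(C)=0$, Theorem~\ref{thm:main}(i) follows from the boundedness of the
states. We prove the other assertions in four steps.

\medskip\noindent\textbf{Step 1: Polyhedra with interior points.}
By \eqref{omega} and \eqref{Hbounds},
\[
\la\omega,\dot\omega\ra\le\tfrac14\la Hr,r\ra\le\|r\|^2/(4\alpha).
\]
By \eqref{L1L2}, $\|r\|_{L^2}^2\le K\tau^2\Gamma$. Hence Lemma~\ref{lem:red} gives
\begin{equation}\label{energy}
\Err\le K\tau\sqrt{\Gamma/\alpha}\le K\sqrt{\tau\Gamma}.
\end{equation}
As $\Gamma\le\alpha^{-1/2}$, we obtain $\Err\le K\alpha^{-3/4}\tau\le K\tau^{1/4}$.
This proves Theorem~\ref{thm:const}(i) and the case $\gamma(C)=1/4$.

\medskip\noindent\textbf{Step 2: The orders $1$ and $1/2$.}
Here $C=\{x\mid\la a_j,x\ra\in J_j\text{ for all }j\}$, where the $J_j$ are closed
intervals, the $a_j$ are orthonormal, and $\la Aa_j,a_l\ra=0$ for $j\ne l$. Indeed,
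one vector suffices for a half-space or a slab. For an affine subspace we
diagonalize the quadratic form of $A$ on the normal space.

Fix $j$ and write $a=a_j$, $\lambda=\la Aa,a\ra\ge\tau$, and $s^i=\la a,x^i\ra$. The
reaction lies in the span of the $a_l$, so
\[
\pi^i:=\la a,w^i\ra=s^i+\la Aa,f^i\ra-\lambda\la a,\xi^i\ra .
\]
Since $\la a,\xi^i\ra\in N(\pi^i;J_j)$, the number $\pi^i$ is the point of $J_j$
nearest to $s^i+\la Aa,f^i\ra$. Furthermore,
\[
s^{i+1}=\Big(1-\frac\tau\lambda\Big)s^i
+\frac\tau\lambda\big(\pi^i+\la\lambda a-Aa,f^i\ra\big),
\qquad\|\lambda a-Aa\|\le\|Aa\| .
\]
By induction $\operatorname{dist}(s^i;J_j)\le M\|Aa\|$, and therefore
$|\la a,\xi^i\ra|\le2M\|Aa\|/\lambda$. The ratio $\|Aa\|/\lambda$ equals $1$ if
$n=1$. In general it is at most $\tau^{-1/2}$, because $A^2\preceq A$. Thus
$\|r\|_\infty\le K\tau^{\gamma(C)}$.

In the present case $H(t)=\sum_j\chi_j(t)a_ja_j^\top$ with $\chi_j\ge0$. So $\omega$
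stays in the span of the $a_j$, and \eqref{omega} splits into scalar equations that
give $|\la a_j,\omega\ra|\le\|r\|_\infty$. It remains to apply Lemma~\ref{lem:red}.

\medskip\noindent\textbf{Step 3: The order $1/3$.}
Let $n=2$ and $\operatorname{int}C\ne\emptyset$. Since the error is bounded, we may
assume that $\tau$ is smaller than a constant depending on $C$. Among the unit
normals to the edges of $C$, let $a$ minimize $\la Aa,a\ra$, and put
\[
\psi:=\sqrt{\la Aa,a\ra/\beta}\le1 .
\]
The matrix $H_F$ equals $0$ for $F=C$, equals $A^{-1}$ for a vertex, and equals
$\nu\nu^\top/\la A\nu,\nu\ra$ for an edge with unit normal $\nu$. In the last case
$\|H_FA\|=\|A\nu\|/\la A\nu,\nu\ra\le1/\psi$. Hence $\Gamma\le2/\psi$. If
$\psi\ge\tau^{1/3}$, then \eqref{energy} gives $\Err\le K\tau^{1/3}$.

Suppose now that $\psi<\tau^{1/3}$. Let $a_*,b_*$ be orthonormal eigenvectors of $A$
for $\alpha,\beta$. Then
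\[
\|a_*a_*^\top-aa^\top\|=|\la a,b_*\ra|\le\psi .
\]
There are finitely many edge normals $\nu\ne\pm a$, and their angles with the line
$\R a$ are bounded below by a constant depending only on $C$. As $\psi$ is small,
they satisfy $\la A\nu,\nu\ra\ge\beta\la\nu,b_*\ra^2\ge\beta/K$. Using
$A^{-1}=a_*a_*^\top/\alpha+b_*b_*^\top/\beta$, we can therefore write
\[
H=\chi_1aa^\top+\chi_2a_*a_*^\top+G,\qquad
\chi_1,\chi_2\ge0,\quad\chi:=\chi_1+\chi_2\le\frac1\tau,\quad
0\preceq G\preceq\frac K\beta I .
\]

Let the scalar function $y$ solve $\dot y=-\chi(y+\la a,r\ra)$ with $y(0)=0$. Then
$|y|\le\|r\|_\infty$. Integrating $\frac d{dt}|y|\le-\chi|y|+\chi\|r\|$ and using
\eqref{L1L2}, we get
\[
\int_0^1\chi|y|\,dt\le\int_0^1\chi\|r\|\,dt\le\sum_i\tau\|v^i\|\le K .
\]
Together with Lemma~\ref{lem:plane}, this shows that $p:=ya+r$ satisfies
\[
\|p\|_\infty\le K\sqrt{\tau\beta},\qquad\int_0^1\chi\|p\|\,dt\le K .
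\]
The function $\zeta:=\omega-ya$ vanishes at $0$ and solves
\[
\dot\zeta=-H\zeta-Gp-\chi_2(a_*a_*^\top-aa^\top)p .
\]
Since $G\preceq H$, we have
$\la\zeta,\dot\zeta\ra\le\frac14\la Gp,p\ra+\psi\chi\|p\|\,\|\zeta\|$. Integration
gives $\|\zeta\|_\infty^2\le K\tau+K\psi\|\zeta\|_\infty$. Hence
$\|\omega\|_\infty\le K(\sqrt\tau+\psi)\le K\tau^{1/3}$, and Lemma~\ref{lem:red}
applies.

\medskip\noindent\textbf{Step 4: Bounded condition number.}
Let $C$ be any polyhedron. By Lemma~\ref{lem:vel},
$\bar r:=\|r\|_\infty\le2M\kappa\tau$. We adapt the Lyapunov function for the
polyhedral play operator from \cite{Krejci}. Let $\mathcal E$ be the finite family
consisting of $\{0\}$ and all sums of subspaces $E_F$. For $E\in\mathcal E$, the
projection $\Pi_{E_F}$ is injective on $(E+E_F)\cap E^\perp$. So there is $c>0$,
depending only on $C$, such that $\|\Pi_{E_F}y\|\ge c\|y\|$ on each of these spaces.
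Define
\[
\varrho_0:=0,\qquad
\varrho_{k+1}^2:=\varrho_k^2+\kappa c^{-2}(\varrho_k+\bar r)^2,\qquad
V(t):=\max_{E\in\mathcal E}\big(\varrho_{\dim E}^2+\|\Pi_{E^\perp}\omega(t)\|^2\big).
\]
The function $V$ is absolutely continuous. For a.e.\ $t$ and every maximizing $E$,
\[
\dot V=-2\la\omega',H(\omega+r)\ra,\qquad\text{where }\omega':=\Pi_{E^\perp}\omega .
\]
Let $k=\dim E$. Comparison with the subspace $\{0\}$ gives
$\|\Pi_E\omega\|\le\varrho_k$.

We claim that $\la\omega',H_F(\omega+r)\ra\ge0$ for every face $F$. If
$E_F\subset E$, this expression vanishes. Otherwise, comparison with $E+E_F$ shows
that the vector $y:=\Pi_{E+E_F}\omega'\in(E+E_F)\cap E^\perp$ satisfies
$\|y\|^2\ge\varrho_{k+1}^2-\varrho_k^2$. Therefore
\[
\la H_F\omega',\omega'\ra\ge\frac{c^2}\beta\|y\|^2
\ge\frac{(\varrho_k+\bar r)^2}\alpha
\ge\la H_F(\Pi_E\omega+r),\Pi_E\omega+r\ra ,
\]
and the claim follows from the Cauchy--Schwarz inequality for $H_F$. Thus $V$ is
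nonincreasing, and $\|\omega\|_\infty\le\varrho_n\le K\kappa^{n/2}\bar r$. By
Lemma~\ref{lem:red}, this proves Theorem~\ref{thm:const}(ii).
\end{proof}

\section{Lower Error Estimates for Runge--Kutta Methods}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
Fix the method and $\Lambda$. We shall first choose a small number $\theta>0$, then
a small number $\delta>0$, and finally take $\tau$ small. All our matrices satisfy
\begin{equation}\label{Arange}
A_{11}=\frac\tau\theta,\qquad\frac\tau{4\theta}I\preceq A\preceq I .
\end{equation}
For small $\theta$, this gives $A\succeq\Lambda\tau I$ and unique solvability of
\eqref{rk}. By uniqueness, we may identify the exact solution and the stages by
exhibiting reactions that lie in the normal cone at the corresponding contact
points.

\medskip\noindent\textbf{Step 1: Reduction to cones.}
Near a point $p\in C$, the set $C$ coincides with $p+C_0$, where $C_0$ is the
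tangent cone. It suffices to construct the example for $C_0$ on an initial part of
$[0,1]$, with controls, initial states, and contact points (including those at the
stages) bounded independently of $\tau$. Indeed, multiply states and controls by a
small constant and translate the states by $p$. Then the controls lie in $\B$, and
the initial state and the contact points lie in the neighborhood where $C$ and
$p+C_0$ agree. We obtain exact and discrete solutions for $C$, and the error is
multiplied by the same constant. The control is extended by zero.

We choose $p$ and orthonormal coordinates as follows.
\begin{itemize}
\item If $\gamma(C)=1$, take an endpoint of $C$, so that $C_0=(-\infty,0]$.
\item If $\gamma(C)=1/2$, take any boundary point, so that
$\R e_2\subset C_0\subset\{w_1\le0\}$.
\item If $\gamma(C)\in\{1/3,1/4\}$, the lineality space of $C$ has dimension at most
$n-2$. Hence $C$ has a face of dimension $n-2$. At a relative interior point of this
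face,
\[
C_0=\{w\mid w_1\le0,\ w_2+\ell w_1\le0\}\quad\text{for some }\ell\in\R .
\]
We call these the \emph{wedge cases}.
\item If $\gamma(C)=0$, take a relative interior point of a facet. Then $C_0$ is one
half of a proper linear subspace, so that
\[
(-\infty,0]\,e_2\subset C_0\subset\{w\mid w_1=0,\ w_2\le0\}.
\]
We call this the \emph{flat case}.
\end{itemize}

\medskip\noindent\textbf{Step 2: The matrices.}
For small $\phi>0$ put
\begin{equation}\label{matrices}
A_0:=\frac14\begin{pmatrix}\phi^2&\phi\\ \phi&2\end{pmatrix},\qquad
A_{1/3}:=\begin{pmatrix}\phi^3&\phi^2\\ \phi^2&2\phi\end{pmatrix},\qquad
A_{1/4}:=\begin{pmatrix}\phi^4&\phi^3&\phi^2/2\\ \phi^3&2\phi^2&\phi\\
\phi^2/2&\phi&3/4\end{pmatrix},
\end{equation}
and $A_{1/2}:=A_0$. For $n\ge2$ let $A$ be the direct sum of $A_{\gamma(C)}$ and the
identity on the remaining coordinates. In those coordinates the states, controls,
and reactions will be zero. Define $\phi$ by $A_{11}=\tau/\theta$, so that
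$\phi\to0$ as $\tau\to0$.

Each matrix in \eqref{matrices} has the form $DTD$, where $T_{jl}=\min\{j,l\}$ and
$D$ is diagonal with smallest diagonal entry $\sqrt{A_{11}}$. The matrix $T^{-1}$ is
tridiagonal with absolute row sums at most $4$, so $T\succeq I/4$. The traces in
\eqref{matrices} are at most $1$ for small $\phi$. This proves \eqref{Arange}.

\medskip\noindent\textbf{Step 3: The orders $1$ and $1/2$.}
Since $\rho$ is rational, $\rho(-\theta)\ne e^{-\theta}$ for all small $\theta>0$.

If $\gamma(C)=1$, take $A=\tau/\theta$, $u=1$, and $x_0=-A/2$. As long as $x\ge-A$,
the reaction is $1+x/A$, the contact point is $0$, and $\dot x=-(\theta/\tau)x$. The
exact solution and the stages of the first step equal $x_0(1+O(\theta))$, so they
stay in this region. The error after one step is
$\frac\tau{2\theta}|\rho(-\theta)-e^{-\theta}|$.

If $\gamma(C)=1/2$, take $u=e_2$ and $x_0=0$, and put $y:=x_1+\phi/4$. As long as
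$0\le y\le\phi$, the reaction is $(\theta/\tau)ye_1$, the contact point is a bounded
multiple of $e_2$, and $\dot y=-(\theta/\tau)y$. As before, the error after one step
is $\frac\phi4|\rho(-\theta)-e^{-\theta}|$, where $\phi=2\sqrt{\tau/\theta}$.

\medskip\noindent\textbf{Step 4: Scaled variables for the orders $1/3$, $1/4$, and $0$.}
Define numbers $\mu,\varepsilon,\iota$ and a vector $\bar u$ by the table
\[
\begin{array}{c|cccc}
\gamma(C)&\mu&\varepsilon&\iota&\bar u\\ \hline
0&1/4&1/4&1&e_2\\
1/3&\phi&\phi&1&e_2\\
1/4&\phi^2&\phi&0&2e_3
\end{array}
\]
In each case the leading $2\times2$ block of $A$ is
$\mu\big(\begin{smallmatrix}\phi^2&\phi\\ \phi&2\end{smallmatrix}\big)$, and the
first two coordinates of $A\bar u$ are $\varepsilon\phi$ and $2\varepsilon$. Since
$\mu\phi^2=\tau/\theta$, the number $\varepsilon$ is a constant multiple of
$\tau^{\gamma(C)}$. Write the state and the reaction as
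\[
x_1=\varepsilon\phi(P-2),\qquad x_2=\varepsilon(Q-4),\qquad
\xi=\frac\varepsilon\mu\Big(\frac{Z_1}\phi e_1+Z_2e_2\Big).
\]
Our aim is an error in $Q$ that is bounded below independently of $\tau$.

A prime denotes the derivative in the time $\theta t/\tau$, in which one step has
length $\theta$. Under the control $u=\sigma\bar u$, the contact point
$w=x+A(u-\xi)$ and the equation $\dot x=u-\xi$ satisfy
\begin{equation}\label{scaled}
\begin{aligned}
w_1&=\varepsilon\phi\,(P+\sigma-2-Z_1-Z_2),&\qquad P'&=-Z_1,\\
w_2&=\varepsilon\,(Q+2\sigma-4-Z_1-2Z_2),&Q'&=\phi^2(\iota\sigma-Z_2).
\end{aligned}
\end{equation}
If $\gamma(C)=1/4$, we also have $\dot x_3=u_3$ and
$w_3=x_3+(Au)_3-Z_1/2-Z_2$. This coordinate does not affect the others, since $C_0$
is invariant along $e_3$.

We start from $Q_0=0$, with $P_0=1$ in the wedge cases and $P_0=2$ in the flat case.
All other coordinates of $x_0$ are zero. Then $x_0\in C_0$ for small $\phi$. We work
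in the box
\[
\Omega:=\big\{(P,Q)\mid\tfrac34\le P\le P_0+\tfrac14,\ |Q|\le\tfrac14\big\}.
\]

\medskip\noindent\textbf{Step 5: The control cycle.}
The control repeats three phases. We identify the dynamics of each on $\Omega$.

\emph{First pulse: one step with $\sigma=2$.} Take $Z=(P,0)$. By \eqref{scaled},
$w_1=0$ and $w_2=\varepsilon(Q-P)<0$. As $Z_1>0$, we have $\xi\in N(w;C_0)$. Thus
\begin{equation}\label{ph1}
P'=-P,\qquad Q'=2\iota\phi^2 .
\end{equation}

\emph{Second pulse: one step with $\sigma=5$.} Take $Z=(2P-Q,\,Q-P+3)$. Then
$w_1=w_2=0$, $Z_1\ge5/4$, and $1/2\le Z_2\le5/2$. For small $\phi$ this gives
$\xi_2>0$ and, in the wedge cases, $\xi_1>\ell\xi_2$. So $\xi\in N(w;C_0)$, and
\begin{equation}\label{ph2}
P'=-2P+Q,\qquad Q'=\phi^2(P-Q+5\iota-3).
\end{equation}

\emph{Return phase.} In the flat case, use one step with $\sigma=-2$. Take
$Z=(P-4,0)$. Then $w_1=0$ and $w_2=\varepsilon(Q-P-4)<0$. Both signs of $\xi_1$ are
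allowed here, so
\begin{equation}\label{ph3}
P'=4-P,\qquad Q'=-2\phi^2 .
\end{equation}
In the wedge cases, use $n_0:=\lceil\phi^2/\tau\rceil$ steps with the control
$u=\nu e_1$, where $\nu:=3\theta\phi^2/(n_0\tau)\le3\theta$. For $\xi=0$ we get
\[
w_1=\phi^2(P-2+\nu\mu),\qquad w_2=\phi(Q-4+\nu\mu).
\]
Since $P\le5/4$, this point lies in $C_0$ for small $\phi$. The motion is therefore
free. It increases $P$ by $3\theta$ and leaves $Q$ unchanged, and the method
reproduces it exactly.

We apply $k_*:=\lfloor\delta\phi^{-2}\rfloor$ cycles. Each lasts at most
$\phi^2+3\tau\le2\phi^2$, so they fit into $[0,1]$ if $\delta\le1/2$. The controls
are bounded by $10$. The contact points are bounded independently of $\tau$ as long
as $(P,Q)\in\Omega$, as Step~1 requires.

\medskip\noindent\textbf{Step 6: The effect of one cycle.}
We treat the method and the exact flow together. For the exact flow, put $\rho=\exp$
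and replace the weighted sums over stages by time averages. Set
\[
\rho_1:=\rho(-\theta),\qquad\rho_2:=\rho(-2\theta),\qquad
(q,d):=\begin{cases}(1,\,3\theta)&\text{in the wedge cases},\\
(\rho_1,\,4(1-\rho_1))&\text{in the flat case}.\end{cases}
\]
The affine systems \eqref{ph1}--\eqref{ph3} have coefficients bounded by an absolute
constant. Suppose that a cycle starts within distance $1/8$ of the segment
$[1,P_0]\times\{0\}$. The states and stages computed from these systems and from the
free motion differ from the starting point by $O(\theta)$, with a constant depending
only on the method. For small $\theta$ they lie in $\Omega$, and so they are the true
states and stages.

Let $(P_k,Q_k)$ be the starting point of such a cycle. Constants in remainders
involving $Q_k$, $\phi$, or $\delta$ may depend on the method and on $\theta$, but
not on $k$, $\delta$, or $\tau$. Throughout the cycle, $Q=Q_k+O(\phi^2)$. The first
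pulse takes $P_k$ to $\rho_1P_k$. The second takes it to
$\rho_1\rho_2P_k+O(|Q_k|+\phi^2)$. The return phase acts by $P\mapsto qP+d$.

During the second pulse, \eqref{ph2} gives the linear relation
\[
Q'+\tfrac12\phi^2P'=\phi^2\big(5\iota-3-\tfrac12Q\big),
\]
which holds at every stage. Since $\sum_j\mathsf b_j=1$, the increments over this
step satisfy
\[
\Delta Q=-\tfrac12\phi^2\Delta P+\phi^2\big(\theta(5\iota-3)+O(|Q_k|+\phi^2)\big).
\]
In the other phases $Q'$ is constant. Altogether,
\begin{equation}\label{cycle}
\begin{aligned}
P_{k+1}&=q\rho_1\rho_2P_k+d+O(|Q_k|+\phi^2),\\
Q_{k+1}&=Q_k+\phi^2\Big(\tfrac12\rho_1(1-\rho_2)P_k+c_0+O(|Q_k|+\phi^2)\Big).
\end{aligned}
\end{equation}
Here $c_0=\theta(7\iota-3)$ in the wedge cases and $c_0=2\theta$ in the flat case.
In particular, $c_0$ is the same for the method and for the exact flow.

\medskip\noindent\textbf{Step 7: Accumulation of the error.}
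For small $\theta$, the expansion $\rho(z)=1+z+O(z^2)$ gives
\[
0<q\rho_1\rho_2<1,\qquad P_*:=\frac d{1-q\rho_1\rho_2}=1+O(\theta).
\]
Suppose that \eqref{cycle} holds for the first $k\le k_*$ cycles. Each changes $Q$
by $O(\phi^2)$, so $Q=O(\delta)$ at their endpoints. The first line of \eqref{cycle}
then gives
\begin{equation}\label{Pk}
Q_k=O(\delta),\qquad P_k=P_*+(q\rho_1\rho_2)^k(P_0-P_*)+O(\delta+\phi^2).
\end{equation}
If $\theta$, and then $\delta$ and $\phi$, are small, this point lies within $1/8$ of
$[1,P_0]\times\{0\}$. Step~6 thus applies to the next cycle. By induction,
\eqref{cycle} and \eqref{Pk} hold for all $k_*$ cycles. Summing the second line of
\eqref{cycle}, we obtain
\begin{equation}\label{Qfinal}
Q_{k_*}=\delta\big(\tfrac12S_\rho(\theta)+c_0\big)+O(\delta^2+\phi^2),\qquad
S_\rho(\theta):=\frac{\rho_1(1-\rho_2)d}{1-q\rho_1\rho_2}.
\end{equation}

For a Runge--Kutta method, $S_\rho$ is a rational function of $\theta$. For the exact
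flow, in the wedge and flat cases respectively,
\[
S_{\exp}(\theta)=3\theta\,\frac{e^{-\theta}+e^{-2\theta}}{1+e^{-\theta}+e^{-2\theta}},
\qquad
S_{\exp}(\theta)=\frac{4e^{-\theta}(1-e^{-\theta})}{1+e^{-2\theta}} .
\]
Both functions have infinitely many complex poles. Hence $S_\rho-S_{\exp}$ is a
nonzero meromorphic function, and it does not vanish for small $\theta>0$.

Fix such a $\theta$ that also meets the earlier requirements, and put
$s_0:=|S_\rho(\theta)-S_{\exp}(\theta)|>0$. By \eqref{Qfinal}, the exact and discrete
values of $Q_{k_*}$ differ by at least $\delta s_0/2-O(\delta^2+\phi^2)$. This is at
least $\delta s_0/4$ if we fix $\delta$ small enough and then take $\tau$ small. The
error in $x_2$ is therefore at least $\varepsilon\delta s_0/4$, which is a positive
constant times $\tau^{\gamma(C)}$. This proves the theorem.

In the wedge cases both states lie in $C$ after the last cycle and the rescaling of
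Step~1. Under the zero control they remain at rest, so the same error is present at
$t=1$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The examples of \cite{DMN} use the half-plane and the quadrant $\R^2_+$. For
\eqref{sweep} on these sets, the uniform orders are $1/2$ and $1/3$, respectively.
On $\R^2_+\times\R$, and on every orthant or cube of dimension at least three, the
order is $1/4$. Thus adding an unconstrained coordinate to the quadrant lowers the
order. For the Euler scheme, the incorrect division of the impulse in
\eqref{Qfinal} is explicit:
\[
S_\rho(\theta)=\frac{6\theta(1-\theta)}{3-2\theta},\qquad
S_\rho(\theta)-S_{\exp}(\theta)=\frac{\theta^2}3+O(\theta^3).
\]
\end{example}

\begin{example}
In the plane, the line $\{0\}\times\R$ has uniform order $1/2$, while on the ray
$\{0\}\times(-\infty,0]$ no Runge--Kutta method converges uniformly. In a wedge, the
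control needs a time of order $\varepsilon\phi$ to undo each impulse, and this
limits the number of cycles. On the ray, the reaction itself undoes the impulse in
one step.
\end{example}

\begin{example}
A restriction on $\tau/\alpha$ such as the one in (H3) is needed. Take
$C=\{0\}\times\R$, $f=e_2$, $x_0=0$, and the matrix $A_0$ from \eqref{matrices} with
$\phi^2/4=\tau/\theta$ for a fixed $\theta>2$. The Euler scheme gives
$x^i_1+\phi/4=(1-\theta)^i\phi/4$. Its error tends to infinity as $\tau\to0$.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

For system \eqref{sweep} over a fixed polyhedron, we have found how far the
convergence of the Euler approximations of \cite{DMN} can be made uniform in the
viscosity within the range $\tau I\preceq A\preceq I$. If $C$ has interior points,
the order $1/4$ always holds, and in general no Runge--Kutta method achieves more. A
bound on the condition number of $A$ restores order one.

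Three questions remain open here. The first is the corresponding classification for
moving polyhedra. The second is the uniform order under a fixed bound on the
variation of the control, since in our examples for the orders $1/3$, $1/4$, and $0$
the number of switches grows as $\tau\to0$. The third is whether the optimal values
of one fixed control problem can converge as slowly as the trajectories do.

\end{document}
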